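# Accuracy-Based Mixing in Learning Classifier Systems Can Fail to Converge at Every Discount Factor, and Interval Mixing Always Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

An accuracy-based Learning Classifier System trains overlapping rules independently and gives more weight to those with a low error. Drugowitsch and Barry asked whether reinforcement learning with this architecture converges, and expected that it does for averaging classifiers. We show that it does not. For every discount factor and every accuracy function, its Value Iteration can simulate any quadratic map, and its Q-Learning any quadratic differential equation. This holds on-policy, in deterministic problems, and with an exact solution already in the population. Predicting whether the values settle is PSPACE-hard.

We then replace the mixing rule by an intersection of intervals, which are learned on the pairwise overlaps of the classifiers. Value Iteration and off-policy Q-Learning now converge for every problem and every population. The limit obeys the error bound of the best cover that the population contains. If that cover is exact, the system learns the optimal values and the true accuracy of every classifier, even in noisy problems.

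## 1 Introduction

Learning Classifier Systems (LCS) of the XCS family [16] represent a value function by a population of rules, each of which predicts the return in one part of the problem. Where rules overlap, their predictions are mixed according to their accuracy. The design relies on accurate rules prevailing over inaccurate ones. In multi-step problems, however, accuracy is measured against targets that the mixture has itself produced, and such problems have proved difficult [3].

Drugowitsch and Barry [6] formalised this feedback and asked whether it converges for a fixed population. For classifiers that predict a constant, as in XCS, they considered a positive answer very likely [6, Sec. 4.2.1 and 5]. They proposed to show that the mixture is a non-expansion, to pass from Value Iteration to Q-Learning, and finally to include classifier replacement. Later work established convergence for fixed mixing weights and outlined an argument for accuracy-based ones [7, 5].

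We give two results.

- **Accuracy-based mixing need not converge** (Theorem 3.3 and its corollaries). A small discount factor, small step-sizes, on-policy sampling, the absence of noise and the presence of an exact solution do not help, even all together.
- **The proposed programme can be carried out with a different mixing rule** (Theorems 4.3 to 4.5). This rule still favours accurate classifiers, and it needs no knowledge of which they are.

Earlier counterexamples concern other architectures. Wada et al. [15] obtain divergence for the Q-bucket-brigade through its equivalence with linear function approximation, and Tsitsiklis and Van Roy [14] use a specially designed nonlinear approximator. Predictions of the architecture studied here always remain bounded, so a different mechanism is needed. Our simulation theorem is similar in spirit to one for learning in games [1].

On the positive side, convergence is known for fixed averagers and fixed state aggregations [9, 12, 13]. The choice between aggregations is studied in [10]. The closest idea to ours is the tournament of Xie and Jiang [17], which compares two candidate value functions on the common refinement of their level sets. It enumerates complete candidates, and its guarantee requires every transition distribution to be dominated by the data distribution. We compare single rules, of which a population can form exponentially many covers, and obtain a single contraction with no condition on the transitions. Our rule also has relatives in statistics: the min-max formula of isotonic regression [2] and the intersection of confidence intervals [8].

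Section 2 describes the framework. Section 3 treats accuracy-based mixing, starting from a three-state example. Section 4 introduces interval mixing, proves its convergence, and shows why it uses overlaps.

## 2 The Framework

### 2.1 Problem Formulation

We consider a finite Markov Decision Process with states $S$, actions $A$, bounded and possibly random rewards, and discount factor $0<\gamma<1$. Let $X=S\times A$. For $Q\in\mathbb R^X$, the Dynamic Programming operator is
$$(TQ)(i,a)=\mathbb E\Big(r+\gamma\max_{a'}Q(i',a')\,\Big|\,i,a\Big),$$
where $r$ is the reward and $i'$ the next state. All norms are maximum norms. The operator $T$ is a $\gamma$-contraction with fixed point $Q^*$. If there is only one action, we identify $X$ with $S$ and write $V$ for $Q$.

### 2.2 LCS Value Iteration and Q-Learning

A *population* consists of $K$ classifiers whose non-empty match sets $S_1,\dots,S_K$ cover $X$. Classifier $k$ holds a prediction $w_k$ and an error $\varepsilon_k$. The overall approximation is
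$$\tilde Q(x)=\frac{\sum_{k:\,x\in S_k}\kappa(\varepsilon_k)\,w_k}{\sum_{k:\,x\in S_k}\kappa(\varepsilon_k)}.\tag{1}$$
We call $\kappa:(0,\infty)\to(0,\infty)$ an *accuracy function* if it is non-increasing and has a negative derivative at some point $e_0$. Examples are the choice $\kappa(\varepsilon)=\varepsilon^{-\nu}$ of [6], for any $\nu>0$, and the thresholded power law of XCS. All errors in our examples are positive.

*LCS Value Iteration* [6, Sec. 4.2.1] forms the targets $y=T\tilde Q_m$, sets
$$w_k=\frac1{|S_k|}\sum_{x\in S_k}y(x),\qquad \varepsilon_k=\frac1{|S_k|}\sum_{x\in S_k}(y(x)-w_k)^2,$$
and obtains $\tilde Q_{m+1}$ from Eq. (1).

*LCS Q-Learning* [6, Sec. 4.2.3] observes a transition from $x_t$ to $i_{t+1}$ and forms the target $y_t=r_t+\gamma\max_a\tilde Q(i_{t+1},a)$. Every classifier that matches $x_t$ makes the simultaneous updates
$$w_k\leftarrow w_k+\alpha_t(y_t-w_k),\qquad \varepsilon_k\leftarrow\varepsilon_k+\alpha_t\big((y_t-w_k)^2-\varepsilon_k\big).\tag{2}$$
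We call the step-sizes *$\bar\alpha$-slow* if $0<\alpha_t\le\bar\alpha$ and $|\alpha_{t+1}/\alpha_t-1|\le\bar\alpha$ for all $t$. This includes small constants, and $\alpha_t=(t+t_0)^{-c}$ with $0<c\le1$ and large $t_0$.

### 2.3 The Quality of a Population

We measure a population by the best cover that it contains:
$$\omega=\max_{x\in X}\ \min_{k:\,x\in S_k}\Big(\max_{S_k}Q^*-\min_{S_k}Q^*\Big).\tag{3}$$
Adding classifiers cannot increase $\omega$. A classifier is *exact* if $Q^*$ is constant on its match set. An *exact solution* is a cover of $X$ by exact classifiers, so the population contains one if and only if $\omega=0$.

## 3 Reinforcement Learning with Accuracy-Based Mixing

### 3.1 A Three-State Example

Take one action and three states with rewards $2,0,-2$. States 1 and 3 lead to state 2, which leads to 1 or 3 with equal probability. Let $S_1=\{1,2\}$, $S_2=\{2,3\}$ and $\kappa(\varepsilon)=\varepsilon^{-\nu}$, and put
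$$u_m=\frac\gamma2\Big(\tilde V_m(2)-\frac{\tilde V_m(1)+\tilde V_m(3)}2\Big).$$
One step of LCS Value Iteration gives $w_1-w_2=2$, $\varepsilon_1=(1+u_m)^2$ and $\varepsilon_2=(1-u_m)^2$. For $|u_m|<1$ it follows that
$$u_{m+1}=-\frac\gamma2\tanh\big(2\nu\operatorname{artanh}u_m\big).$$
If $0<|u_0|<1$, the sequence alternates in sign and never vanishes. Its only possible limit is 0, where the map has slope $-\gamma\nu$. Hence it does not converge if $\gamma\nu>1$, which includes the customary settings $\gamma=0.71$ and $\nu=5$.

The cause is that Eq. (1) multiplies a change in the errors by the distance between the predictions. One might still hope that a small $\gamma\nu$, damped updates or a better population restore convergence. The following construction excludes all of these.

### 3.2 A Ring Problem for a Given Map

A *ring problem* has one action, deterministic rewards, and transitions that run through all states in a single cycle. Its steady-state distribution is uniform. LCS Value Iteration is then on-policy policy evaluation, and LCS Q-Learning along the trajectory is on-policy TD(0).

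Fix $\gamma$, an accuracy function $\kappa$, a radius $R>0$ and a tolerance $\delta>0$. Let $F:\mathbb R^d\to\mathbb R^d$ have components
$$F_j(z)=c_j+\sum_{l=1}^d\big(b_{jl}z_l+a_{jl}z_l^2\big),\qquad a_{jl}\in\mathbb Q.\tag{4}$$
We add a dummy coordinate $z_0=0$.

**Sums of squares.** Let $n_0$ be a common denominator of the $a_{jl}$, and let $g=1/(n_0\gamma^2)$. Then $F_j/g$ is an integer combination of the $(\gamma z_l)^2$ plus an affine function. Using
$$4t\gamma z_l=(t+\gamma z_l)^2-(-t+\gamma z_l)^2,\qquad t=(t+\tfrac14)^2-(t-\tfrac14)^2,$$
we can write
$$F_j=g\,(\Sigma_{j,-}-\Sigma_{j,+}),\tag{5}$$
where each $\Sigma_{j,\sigma}$ is a sum of terms $(c+\gamma z_l)^2$ with $0\le l\le d$. We arrange that every index $l\ge1$ occurs, and add zero terms ($c=0$, $l=0$) until all sums have the same number $D$ of terms. The sums $\Sigma_{0,+}$ and $\Sigma_{0,-}$ are defined to consist of $D$ zero terms.

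**Constants.** With the maximum taken over all terms, put $C=\max|c|+R+1$ and
$$C_0=DC^2,\qquad C_1=DC+1,\qquad C_2=3C_1^2+3\sqrt{e_0}+2,\qquad \eta=\min\Big\{1,\delta,\frac{\delta}{4gDC}\Big\}.$$
We will first choose a small $p$ for which $1/p-D$ is a positive even integer, and then a large integer $n$. Let
$$\chi=-\frac{\kappa'(e_0)}{\kappa(e_0)},\qquad G=\frac{2g}{\chi p},\qquad B=2G+1,\qquad s=\sqrt{\frac{e_0}{1-Dp}}.$$
Set $G_0=0$, and $G_j=G$ for $j\ge1$.

**States.** There is one *family* $(j,\sigma)$ for each $0\le j\le d$ and $\sigma=\pm$. It has $1/p$ distinct *types*, each labelled with a reward and an index.

- For each term $(c+\gamma z_l)^2$ of $\Sigma_{j,\sigma}$ there is an *active* type, with reward $\sigma G_j+c$ and index $l$.
- The other types are *padding*. They have index 0. Half have reward $\sigma G_j+s$, and half have reward $\sigma G_j-s$.

A *cell* consists of two consecutive states, a *reader* followed by an *output*. The ring has, for each type in turn, $4n$ cells of that type, coloured $+,+,-,-,+,+,-,-,\dots$ The reward for leaving a reader is that of its type. An output *carries* the index of its type.

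We define the rewards at the outputs by prescribing $V^*$. In a cell with colour $b=\pm1$ and reader reward $r$, let
$$V^*(\text{reader})=bB,\qquad V^*(\text{output})=(bB-r)/\gamma.$$
An output $o$ with successor $o^+$ has reward $V^*(o)-\gamma V^*(o^+)$. Bellman's Equation then holds at every state, so $V^*$ is the true value function. Let $W$ be the largest absolute reward plus $G+2$. It does not depend on $n$.

**Classifiers.** The population has two parts.

- The *solution classifiers* are, for each colour, the set of all readers of that colour, and for each type and colour, the set of all outputs of that type and colour. They partition the states and form an exact solution.
- For each family $(j,\sigma)$ and each pair of distinct outputs that carry $j$, a *gate classifier* matches these two outputs and all readers of the family. Every gate classifier matches $4n/p+2$ states.

The approximation at an output that carries $j$ will represent $z_j$. The readers pass these values into the errors of the gate classifiers, which compute the sums in Eq. (5). Mixing then subtracts the sums and amplifies the difference.

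### 3.3 Approximation Properties

Let $v=(v_{j,\sigma})$ have entries in $[0,C_0]$, with $v_{0,\pm}=0$, and define
$$z(v)_j=g\,(v_{j,-}-v_{j,+}).$$
Put $\tau_0=p^2$, and $\tau_j=C_1p$ for $j\ge1$. We denote by $\Omega(v)$ the set of classifier parameters that satisfy
$$\begin{aligned}&|w_k|\le W, &&2e_0\le\varepsilon_k\le5W^2 &&\text{for solution classifiers,}\\ &|w_k-\sigma G_j|\le\tau_j, &&|\varepsilon_k-e_0-p\,v_{j,\sigma}|\le C_2p^2 &&\text{for gate classifiers of family }(j,\sigma).\end{aligned}\tag{6}$$
A value vector $\tilde V$ is *faithful to* $z$ if

- $|\tilde V(o)-z_j|\le\eta$ at every output that carries $j\ge1$,
- $|\tilde V(o)|\le p^2/\sqrt\gamma$ at every output that carries 0, and
- $|\tilde V(i)|\le G+1$ at every reader.

The next two lemmas hold once $p$ is small enough and $n$ is then large enough, uniformly in $v$ and $z$. The first describes the mixing step.

**Lemma 3.1.** *Parameters within distance $1/n$ of $\Omega(v)$ give an approximation that is faithful to $z(v)$.*

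*Proof.* Take $n\ge p^{-2}$. By differentiability at $e_0$, a gate classifier of family $(j,\sigma)$ has
$$\kappa(\varepsilon_k)=\kappa(e_0)\big(1-\chi p\,v_{j,\sigma}+o(p)\big)\ge\kappa(e_0)/2,$$
where $o(p)$ is uniform as $p\to0$. A solution classifier has $\kappa(\varepsilon_k)\le\kappa(e_0)$. Every state is matched by one solution classifier and at least $4n-1$ gate classifiers. Omitting the former therefore changes Eq. (1) by $O(W/n)$, which is negligible for large $n$.

At a reader, the predictions of the gate classifiers are at most $G+O(p)$ in absolute value. At an output that carries 0 they are at most $p^2+1/n$. This gives the last two conditions.

An output that carries $j\ge1$ is matched by equally many gate classifiers of the families $(j,+)$ and $(j,-)$, and by no other gate classifiers. Their mixture is
$$\frac{G\big(1-\chi pv_{j,+}+o(p)\big)-G\big(1-\chi pv_{j,-}+o(p)\big)}{2+O(p)}+O(p)=z(v)_j+o(1),$$
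because $G\chi p=2g$. □

The second lemma describes the fitting step.

**Lemma 3.2.** *Let $\tilde V$ be faithful to $z$, where $\|z\|\le R$, and let $y=T\tilde V$. Let $\hat w_k$ be the mean of $y$ on $S_k$. Let $\hat\varepsilon_k$ be the mean of $(y-\bar w_k)^2$ on $S_k$, where $\bar w_k$ is any number that satisfies the constraint on $w_k$ in Eq. (6). Then there is a $\hat v$, independent of the $\bar w_k$, such that*
$$\|z(\hat v)-F(z)\|\le\delta\qquad\text{and}\qquad(\hat w,\hat\varepsilon)\in\Omega(\hat v).$$
*All constraints of $\Omega(\hat v)$ hold with a positive slack that depends only on the construction.*

*Proof.* For small $p$ we have $G\ge R$, $Dp\le1/2$ and $p^2/\sqrt\gamma\le\eta$. In particular $|y|\le W-1$.

*Gate classifiers.* At a reader $i$ of family $(j,\sigma)$, write $u(i)=y(i)-\sigma G_j$. If $i$ is active and belongs to the term $(c+\gamma z_l)^2$, then
$$|u(i)-(c+\gamma z_l)|\le\eta,\qquad |u(i)|\le C.$$
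For $j\ge1$ define
$$\hat v_{j,\sigma}=\frac1{4n}\sum_{i\text{ active in }(j,\sigma)}u(i)^2\ \in[0,C_0].$$
Then $|\hat v_{j,\sigma}-\Sigma_{j,\sigma}(z)|\le2DC\eta$. By Eq. (5), $\|z(\hat v)-F(z)\|\le4gDC\eta\le\delta$.

The active readers form a fraction $Dp$ of the family. At a padding reader, $u(i)$ is within $\sqrt\gamma\,p^2$ of $\pm s$, and the two signs are equally frequent. The mean of $u$ over the family's readers is therefore at most $DCp+p^2<\tau_j$ in absolute value if $j\ge1$. If $j=0$, the active readers satisfy $|u(i)|\le\sqrt\gamma\,p^2$, so the mean is at most $\sqrt\gamma\,p^2<\tau_0$ in absolute value.

As $(1-Dp)s^2=e_0$ and $s^2\le2e_0$, the mean of $u^2$ differs from $e_0+p\hat v_{j,\sigma}$ by at most $(3\sqrt{e_0}+1)p^2$. Moving the centre from $\sigma G_j$ to $\bar w_k$ changes the mean square by at most $3C_1^2p^2$. The total deviation is at most $(C_2-1)p^2$. Including the classifier's two outputs changes both means by $O(W^2/n)$, which preserves the slack for large $n$.

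*Solution classifiers.* We have $|\hat w_k|\le W-1$ and $\hat\varepsilon_k\le4W^2$, so only the lower bound on the error remains.

Among the readers of one colour, the families $(1,+)$ and $(1,-)$ each form a fraction $1/(2d+2)$. Their targets are at least $G/2$ and at most $-G/2$ respectively. Hence $\hat\varepsilon_k\ge G^2/(8d+8)$, whatever the centre.

An output $o$ whose successor has colour $b'$ has the target
$$y(o)=V^*(o)+\gamma\big(\tilde V(o^+)-b'B\big).$$
Among the outputs of one type and colour, $V^*$ is constant and both values of $b'$ are equally frequent. Half of the targets thus lie at least $\gamma G$ above this constant, and half at least $\gamma G$ below it. Hence $\hat\varepsilon_k\ge\gamma^2G^2/2$. Both lower bounds exceed $3e_0$ for small $p$. □

### 3.4 Simulating Quadratic Dynamics

Alternating the two lemmas gives the first main result.

**Theorem 3.3.** *Let $0<\gamma<1$, let $\kappa$ be an accuracy function, let $F:\mathbb R^d\to\mathbb R^d$ be any polynomial map of degree at most two, and let $R,\delta>0$. There are a ring problem, a population that contains an exact solution, states $o_1,\dots,o_d$ and a number $\bar\alpha>0$ with the following property. Consider either*

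*(a) LCS Value Iteration started from $\tilde V_0=0$, where $m$ counts iterations and $\lambda_m=1$; or*

*(b) LCS Q-Learning along the ring, with $\bar\alpha$-slow step-sizes, started anywhere in a certain non-empty open set of parameters. Here $m$ counts laps, and $\lambda_m\le1$ is a fixed positive multiple of the first step-size of lap $m$.*

*Then there is a sequence $z^{(0)}=0,z^{(1)},\dots$ such that, for as long as $\|z^{(m)}\|\le R$,*
$$z^{(m+1)}=z^{(m)}+\lambda_m\big(F(z^{(m)})-z^{(m)}+\xi_m\big),\qquad\|\xi_m\|\le\delta,\tag{7}$$
*and $|\tilde V_m(o_j)-z^{(m)}_j|\le\delta$ for all $j$. After each of these iterations or laps, every classifier of the exact solution has a larger error than every other classifier.*

*Proof.* Suppose first that $F$ has the form of Eq. (4). Use the construction above, and let $o_j$ be any output that carries $j$.

*(a)* The vector $\tilde V_0=0$ is faithful to 0. If $\tilde V_m$ is faithful to $z^{(m)}$, apply Lemma 3.2 with $\bar w_k=\hat w_k$ and put $z^{(m+1)}=z(\hat v)$. By Lemma 3.1, $\tilde V_{m+1}$ is faithful to $z^{(m+1)}$. The claim follows by induction.

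*(b)* Start in the interior of $\Omega(0)$, with $v^{(0)}=0$. Write $\theta_k=(w_k,\varepsilon_k)$. Suppose that lap $m$ begins with step-size $\alpha$ and with $\theta\in\Omega(v^{(m)})$, and put $z^{(m)}=z(v^{(m)})$. The implied constants below depend only on the construction.

During the lap the parameters move by $O(\bar\alpha)$, so for small $\bar\alpha$ they stay within $1/n$ of $\Omega(v^{(m)})$. Each state is evaluated as a successor exactly once. Faithfulness is a separate condition for each state, so by Lemma 3.1 the values read during the lap form a vector that is faithful to $z^{(m)}$.

Apply Lemma 3.2 to this vector, taking for $\bar w_k$ the prediction at the start of the lap. Summing Eq. (2) over the lap shows that the new parameters are
$$(1-\alpha|S_k|)\,\theta_k+\alpha|S_k|\big(\hat\theta_k+O(\bar\alpha)\big).$$
For small $\bar\alpha$ this is a convex combination, and the slack in Lemma 3.2 absorbs the term $O(\bar\alpha)$.

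All gate classifiers have the same weight $\lambda_m=\alpha(4n/p+2)$. Their constraints in Eq. (6) are jointly convex in $(\theta_k,v)$. The constraints of the solution classifiers are convex and do not involve $v$. Hence the new parameters lie in $\Omega(v^{(m+1)})$, where
$$v^{(m+1)}=(1-\lambda_m)v^{(m)}+\lambda_m\hat v.$$
Since $z(\cdot)$ is linear, Eq. (7) follows. In both cases, the statement about the errors follows from Eq. (6) for small $p$.

*General maps.* By approximation on the ball of radius $R$, we may assume that $F$ has rational coefficients. Let $Jz$ list the coordinates $z_j$, followed by all sums $z_j+z_l$ with $j<l$. Since $2z_jz_l=(z_j+z_l)^2-z_j^2-z_l^2$, we have $F=\bar F\circ J$ for a map $\bar F$ without mixed terms.

Apply the case already proved to $J\circ\bar F$, with radius $2R+1$ and a tolerance $\delta'\le1/3$. Call the resulting sequence $u^{(m)}$, and let $z^{(m)}$ be its first $d$ coordinates. By Eq. (7), $u^{(m+1)}-Jz^{(m+1)}$ is a convex combination of $u^{(m)}-Jz^{(m)}$ and a vector of norm at most $3\delta'$. Thus $\|u^{(m)}-Jz^{(m)}\|\le3\delta'$. While $\|z^{(m)}\|\le R$, this gives $\|u^{(m)}\|\le2R+1$ and $\bar F(u^{(m)})=F(z^{(m)})+O(\delta')$. A small enough $\delta'$ completes the proof. □

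For small step-sizes, Eq. (7) is a perturbed Euler scheme for $\dot z=F(z)-z$, which can be any quadratic differential equation. By the last statement of the theorem, a replacement scheme that deletes the classifiers with the largest errors would begin with the exact solution.

### 3.5 Consequences for Convergence

**Corollary 3.4.** *For every $0<\gamma<1$ and every accuracy function, each of the following occurs in a ring problem whose population contains an exact solution.*

*(a) LCS Value Iteration started from zero does not converge.*

*(b) LCS Q-Learning does not converge from a non-empty open set of initial parameters, for all sufficiently slow step-sizes with $\sum_t\alpha_t=\infty$.*

*Proof.* (a) Take $F(z)=1-z^2$, $R=2$ and $\delta=0.01$. If $|z^{(m)}|\le0.1$, then $z^{(m+1)}\in[0.98,1.01]$ and $|z^{(m+2)}|\le0.1$. The approximation at $o_1$ therefore oscillates forever.

(b) Let $F-\mathrm{id}$ be the vector field
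$$\dot x=x-y-xu,\qquad\dot y=x+y-yu,\qquad\dot u=x^2+y^2-u,$$
with the origin moved to $(1,0,1)$, and let $R=3$. The polar angle of $(x,y)$ has derivative 1. With $a=x^2+y^2-1$ and $b=u-1$, we have $\dot a=-2b-2ab$ and $\dot b=a-b$. The positive definite form $\Lambda=a^2-ab+2b^2$ thus satisfies
$$\dot\Lambda=-\Lambda-2ab(2a-b).$$
Choose $c>0$ such that $\dot\Lambda\le-\Lambda/2$ and $|a|,|b|\le1/2$ wherever $\Lambda\le c$. In this region, a step of Eq. (7) gives
$$\Lambda_{m+1}\le(1-\lambda_m/2)\Lambda_m+\lambda_m\,O(\delta+\lambda_m)$$
and advances the angle by $\lambda_m(1+O(\delta+\lambda_m))$. Choose $\delta$ small, and then $\bar\alpha$ small. The sequence then stays in the region, and as $\sum_m\lambda_m=\infty$, it circles forever. So $x>1/2$ and $x<-1/2$ each occur infinitely often. □

For constant $\kappa$, Eq. (1) is a fixed averager and Value Iteration converges [9]. Hence, at any given discount factor, *a differentiable non-increasing $\kappa$ guarantees convergence of LCS Value Iteration if and only if it is constant.*

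It is also hard to recognise the unstable populations.

**Corollary 3.5.** *Fix rational $\gamma\in(0,1)$ and $\nu>0$, and let $\kappa(\varepsilon)=\varepsilon^{-\nu}$. Suppose we are given an explicitly listed ring problem, a population with an exact solution, and a state $o$. For LCS Value Iteration started from zero, it is PSPACE-hard to distinguish whether $\limsup_m\tilde V_m(o)-\liminf_m\tilde V_m(o)$ is at most $1/4$ or at least $3/4$.*

*Proof.* A polynomial-space machine can be simulated by a synchronous network of NAND gates, by feeding a layered circuit for one machine step back into itself. Add a bit that toggles once the machine has accepted and is constant otherwise.

For a gate $j$ with inputs $l,l'$ and initial bit $\beta_j$, use three real coordinates with the update
$$(x_j,y_j,u_j)\mapsto(1-u_j^2,\ 1-x_lx_{l'},\ 1-y_j^2).$$
Start them at $(\beta_j,\beta_j,1-\beta_j)$, and move the origin to this point. The $x$-coordinates perform one network step every three iterations.

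The second iterate of $t\mapsto1-t^2$ fixes 0 and 1 and has zero derivative at both. Under Eq. (7), a deviation $\rho$ of the $x$-coordinates from the correct bits therefore becomes $O(\rho^2+\delta)$ three iterations later, with an absolute constant. For suitable absolute constants $\rho,\delta\le1/16$, the deviation never exceeds $\rho$, and $R=2$ suffices. The state that represents the added bit then separates the two cases.

It remains to check the size of the construction. Take $e_0=1$, so that $\chi=\nu$. The numbers $D,g,C_0,C_1,C_2$ and $1/\eta$ are polynomially bounded. The term $o(p)$ in Lemma 3.1 is now $p^2$ times a polynomial in these numbers. Hence $1/p$, then $W$, and then $n$ can be polynomially bounded. The number of classifiers is at most quadratic in the number of states. Finally, rounding $s$ to within $p^3$ makes all rewards rational, and is absorbed by the slack in Lemma 3.2. □

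## 4 Reinforcement Learning with Interval Mixing

We now keep the classifiers and change how their accuracy is measured and used. In this section the problem and the population are arbitrary.

### 4.1 The Architecture

An *overlap* is a non-empty set $S_k\cap S_l$, where $k=l$ is allowed. For each overlap we store one number $q_{kl}=q_{lk}$, which estimates the mean target on it. Classifier $k$ reports the interval with endpoints
$$L_k=\min_lq_{kl},\qquad U_k=\max_lq_{kl},$$
where $l$ ranges over the classifiers that overlap $k$. The width $U_k-L_k$ takes the place of the error. *Interval mixing* predicts the midpoint of the intersection of the matching intervals:
$$(\Gamma q)(x)=\frac12\Big(\max_{k:\,x\in S_k}L_k+\min_{k:\,x\in S_k}U_k\Big).\tag{8}$$
This requires $O(K^2)$ numbers, however many states there are.

**Lemma 4.1.** *The map $\Gamma$ is a non-expansion. Moreover, $L_k\le(\Gamma q)(x)\le U_k$ for every classifier $k$ that matches $x$.*

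*Proof.* Minima, maxima and averages of non-expansions are non-expansions. If $k$ and $l$ both match $x$, they overlap, and so $L_k\le q_{kl}\le U_l$. The maximum in Eq. (8) is therefore at most the minimum, and their midpoint lies in every matching interval. □

One narrow interval thus fixes the prediction, regardless of how many other classifiers match.

We call $q$ *$\Delta$-correct* if $\|\Gamma q-Q^*\|\le\Delta$ and, for every classifier $k$,
$$\Big|L_k-\min_{S_k}Q^*\Big|\le\Delta,\qquad\Big|U_k-\max_{S_k}Q^*\Big|\le\Delta.$$

**Lemma 4.2.** *Suppose that every overlap satisfies*
$$\min_{S_k\cap S_l}Q^*-\beta\ \le\ q_{kl}\ \le\ \max_{S_k\cap S_l}Q^*+\beta.$$
*Then $q$ is $(\omega+\beta)$-correct.*

*Proof.* The assumption gives $L_k\ge\min_{S_k}Q^*-\beta$ and $U_k\le\max_{S_k}Q^*+\beta$. For any $x$, Eq. (3) provides a matching classifier on which $Q^*$ varies by at most $\omega$. Its interval lies within $\omega+\beta$ of $Q^*(x)$, and by Lemma 4.1 so does $(\Gamma q)(x)$.

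Now let $k$ be any classifier, and let $x$ maximise $Q^*$ on $S_k$. Choose a classifier $l$ that matches $x$ and on which $Q^*$ varies by at most $\omega$. Then $U_k\ge q_{kl}\ge Q^*(x)-\omega-\beta$. The argument for $L_k$ is symmetric. □

### 4.2 Value Iteration

Let $\pi$ be any positive distribution on $X$, and let $(\Pi y)_{kl}$ be the $\pi$-weighted mean of $y$ on $S_k\cap S_l$. Value Iteration with interval mixing repeatedly applies
$$H=\Pi\,T\,\Gamma.$$

**Theorem 4.3.** *For every problem, population and $\pi$, the map $H$ is a $\gamma$-contraction. Its unique fixed point $q^\pi$ is $\omega/(1-\gamma)$-correct.*

*In particular, if the population contains an exact solution, then $\Gamma q^\pi=Q^*$, and a classifier has width zero if and only if it is exact.*

*Proof.* Both $\Pi$ and $\Gamma$ are non-expansions, and $T$ is a $\gamma$-contraction. Let $\Delta=\|\Gamma q^\pi-Q^*\|$. Then $\|T\Gamma q^\pi-Q^*\|\le\gamma\Delta$, so Lemma 4.2 applies to $q^\pi=\Pi T\Gamma q^\pi$ with $\beta=\gamma\Delta$. It gives $\Delta\le\omega+\gamma\Delta$, and hence $\omega+\beta\le\omega/(1-\gamma)$. □

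For a partition, interval mixing is state aggregation, and the bound is the sharp one of [13]. Theorem 4.3 attains that bound for the best cover in the population, with no loss for having to identify it.

The widths also separate over-generality from noise. An error computed from sampled targets confuses the two, which is a known difficulty of XCS in stochastic problems [11].

### 4.3 Q-Learning

After a transition from $x_t$ to $i_{t+1}$, we update every overlap that contains $x_t$ by
$$q_{kl}\leftarrow q_{kl}+\alpha_t\Big(r_t+\gamma\max_a(\Gamma q)(i_{t+1},a)-q_{kl}\Big).\tag{9}$$

**Theorem 4.4.** *Let the actions follow any fixed randomised policy for which $(x_t)$ is an irreducible chain on $X$, and let $\pi$ be its steady-state distribution. Let $\alpha_t\in(0,1]$ be non-increasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then, for every population and every initial vector, Eq. (9) converges to $q^\pi$ with probability 1.*

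*Proof.* We use the standard Poisson equation technique [4]. Write $q_t$ for the vector at time $t$. Its norm never exceeds the larger of $\|q_0\|$ and $\sup|r|/(1-\gamma)$. For an overlap $c$, put
$$h(q,x)_c=\mathbf 1\{x\in c\}\big((T\Gamma q)(x)-q_c\big),\qquad\bar h(q)_c=\pi(c)\,(Hq-q)_c.$$
Thus $\bar h$ is the $\pi$-mean of $h$. Define $\zeta_t$ by $q_{t+1}=q_t+\alpha_t(\bar h(q_t)+\zeta_t)$. It is the sum of a bounded martingale difference and $h(q_t,x_t)-\bar h(q_t)$.

Let $P$ be the transition matrix of $(x_t)$. By irreducibility, the equation $u-Pu=h-\bar h$ has a solution $u(q,\cdot)$ that depends linearly on $h(q,\cdot)$. This solution is Lipschitz in $q$ and bounded along the iterates. We have
$$\begin{aligned}h(q_t,x_t)-\bar h(q_t)={}&\big[u(q_t,x_{t+1})-(Pu)(q_t,x_t)\big]\\&+\big[u(q_t,x_t)-u(q_{t+1},x_{t+1})\big]\\&+\big[u(q_{t+1},x_{t+1})-u(q_t,x_{t+1})\big].\end{aligned}$$
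The first bracket is a bounded martingale difference, the second has bounded partial sums, and the third is $O(\alpha_t)$. By martingale convergence, Dirichlet's test and $\sum_t\alpha_t^2<\infty$, the series $\sum_t\alpha_t\zeta_t$ converges with probability 1.

Let $E_t=\sum_{t'\ge t}\alpha_{t'}\zeta_{t'}$, so that $E_t\to0$, and let $\hat q_t=q_t+E_t$. Then $\hat q_{t+1}=\hat q_t+\alpha_t\bar h(q_t)$. Put $\rho=(1-\gamma)\min_c\pi(c)>0$. Since $H$ is a $\gamma$-contraction and $\bar h$ is 2-Lipschitz,
$$\|\hat q_{t+1}-q^\pi\|\le(1-\rho\alpha_t)\|\hat q_t-q^\pi\|+2\alpha_t\|E_t\|.$$
As $\sum_t\alpha_t=\infty$ and $E_t\to0$, both $\hat q_t$ and $q_t$ tend to $q^\pi$. □

### 4.4 Finite Samples and Classifier Replacement

If transitions are stored, neither the policy nor the population needs to be fixed. Let $\mathcal L$ be a finite collection of admissible match sets, such as all ternary conditions of a given length. For a population drawn from $\mathcal L$, let $(\hat Hq)_{kl}$ be the mean of
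$$r_t+\gamma\max_a(\Gamma q)(i'_t,a)$$
over the stored transitions $(x_t,r_t,i'_t)$ with $x_t\in S_k\cap S_l$. Once every overlap has been visited, $\hat H$ is a $\gamma$-contraction, so its fixed point can be computed by iteration.

**Theorem 4.5.** *Let the rewards lie in $[0,1]$, let $0<\delta<1$, and let each $x_t$ depend arbitrarily on the past. With probability at least $1-\delta$, the following holds simultaneously at all times and for all populations drawn from $\mathcal L$. If every overlap has been visited at least $m\ge1$ times, the fixed point of $\hat H$ is $\Delta$-correct with*
$$\Delta=\frac{\omega}{1-\gamma}+\frac1{(1-\gamma)^2}\sqrt{\frac{\ln(4|\mathcal L|^2m^2/\delta)}{2m}}.$$

*Proof.* The variables
$$\zeta_t=r_t+\gamma\max_aQ^*(i'_t,a)-Q^*(x_t)$$
are martingale differences with conditional range at most $1/(1-\gamma)$. The same holds for their subsequence along the visits to a fixed set, continued by zeros if the visits stop. Put
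$$\beta_m=\frac1{1-\gamma}\sqrt{\frac{\ln(4|\mathcal L|^2m^2/\delta)}{2m}},$$
which is non-increasing over the positive integers. By the Azuma–Hoeffding inequality, the mean of the first $m$ terms of such a subsequence exceeds $\beta_m$ in absolute value with probability at most $\delta/(2|\mathcal L|^2m^2)$. Summing over $m$ and over the at most $|\mathcal L|^2$ pairwise intersections gives less than $\delta$.

Suppose that none of these events occurs. Let $\hat q$ be the fixed point, and let $\Delta'=\|\Gamma\hat q-Q^*\|$. Each $\hat q_{kl}$ lies within $\beta_m+\gamma\Delta'$ of an average of values of $Q^*$ on $S_k\cap S_l$. By Lemma 4.2, $\hat q$ is $(\omega+\beta_m+\gamma\Delta')$-correct. This implies $\Delta'\le(\omega+\beta_m)/(1-\gamma)$, and the claim follows. □

Suppose that exploration visits every overlap infinitely often, and that from some time on the population always contains an exact solution. Then the approximations given by these fixed points converge to $Q^*$ with probability 1. The population itself need not converge, and the exact solution may keep changing.

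As an example, let the states be strings of $\ell$ bits, and suppose that each $Q^*(\cdot,a)$ is an unknown decision tree of depth $h$. Use all classifiers that specify one action and at most $h$ bits. Then $\omega=0$ and $|\mathcal L|\le|A|(2\ell+1)^h$. Under independent uniform sampling, each overlap has probability at least $4^{-h}/|A|$. By Theorem 4.5 and a Chernoff bound,
$$O\Big(\frac{|A|\,4^h}{(1-\gamma)^4\Delta^2}\,\ln\frac{2|\mathcal L|}{\delta\Delta(1-\gamma)}\Big)$$
transitions determine $Q^*$ to within $\Delta\le1$ at all $2^\ell$ states, with probability at least $1-\delta$. The running time is polynomial in this number and $|\mathcal L|$. The dynamics are arbitrary, and the intermediate value functions need not be small trees.

### 4.5 Are the Overlaps Needed?

No choice of error measure allows a mixing rule to work with the separate statistics of the matching classifiers.

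**Proposition 4.6.** *Consider any rule whose prediction at a state depends only on the match sets and on the target distribution of each matching classifier. There is a single-step problem, with an exact solution in the population, in which the rule errs by at least $1/6$.*

*Proof.* Take three uniformly sampled states and the classifiers $\{1\},\{1,2\},\{2,3\},\{3\}$. Let the rewards be Bernoulli, with means $(\frac13,\frac13,1)$ in one problem and $(0,\frac23,\frac23)$ in another. Both problems have an exact solution. In both, the two classifiers that match state 2 see Bernoulli targets with means $\frac13$ and $\frac23$. The predictions at state 2 therefore agree, while the true values differ by $\frac13$. □

The quadratic number of averages is also unavoidable for a non-expansion built on fixed linear statistics.

**Proposition 4.7.** *Let $\mathcal A:\mathbb R^X\to\mathbb R^X$ be a non-expansion that depends on its argument only through $M$ fixed linear functionals. Suppose that for each $x\in X$ there are distinct fixed points $f,f'$ of $\mathcal A$ for which $|f-f'|$ has its unique maximum at $x$. Then $M\ge|X|$.*

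*Proof.* Otherwise some $u\ne0$ is annihilated by all the functionals. Choose $x$ with $u(x)\ne0$, and take the corresponding $f,f'$. For a small $t$ of suitable sign, $\|f+tu-f'\|<\|f-f'\|$. But $\mathcal A(f+tu)=f$ and $\mathcal Af'=f'$, which contradicts non-expansion. □

Let the $K$ classifiers be the rows and columns of a square grid. The indicator of a row and the negated indicator of a column each have an exact solution, and their difference peaks at a single cell. A non-expansion that reproduces all exact solutions therefore needs $K^2/4$ linear statistics.

The proposition also limits any extension to linear classifiers. Place the states at distinct angles $\varphi$ on a circle, with features $(1,\cos\varphi,\sin\varphi)$. Taking $f=1+\cos(\varphi-\varphi_x)$ and $f'=0$ shows that reproducing even one linear classifier in this way needs as many statistics as a table.

## 5 Summary and Conclusion

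We have answered the convergence question of [6] for accuracy-based mixing in the negative. At every discount factor, the errors of averaging classifiers can carry out an arbitrary quadratic computation. While they do so, an exact solution in the population can appear less accurate than all of its competitors.

Interval mixing removes this feedback. It is a non-expansion for every population, so Value Iteration and Q-Learning converge. The error of the limit is controlled by the best cover that the population contains. With stored transitions, the guarantee extends to finite samples and to populations that keep changing.

The negative result concerns the architecture as formalised in [6]. Implementations of XCS that use absolute errors and a smoothed fitness are not covered by our proof. For Q-Learning, the failure is shown from an open set of initial parameters rather than from all of them. The positive result does not show that a particular genetic algorithm finds a good cover. It shows that once such a cover is present, the values and the accuracies of all classifiers are learned correctly, which leaves the search itself as the main open problem.
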